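# Empirical Value at Risk without Moment Inequalities: Slow Mixing and Exceptional Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kabui and Ben Hariz (2013) used a moment inequality of order $p>2$ to deduce the central limit theorem (CLT) for the empirical Value at Risk (VaR) from the CLT for the empirical distribution function at the true VaR. We study this deduction without the inequality. The marginal distribution function is assumed continuous, with a positive derivative at the VaR considered.

For stationary sequences with strong mixing coefficients $O((\ln k)^{-\kappa})$, $\kappa>1$, we prove the deduction at every level where an asymptotic continuity condition holds. Finite-dimensional convergence of the empirical process to a stochastically continuous limit is enough. Without that condition, and for coefficients $O(k^{-\theta})$, $0<\theta<1$, the levels where the deduction fails have Hausdorff dimension at most $(1-\theta)/(1+\theta)$, and this value is attained. Under arbitrary dependence these levels form a $\sigma$-porous set, and failure can occur on any prescribed $\sigma$-porous set.

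**Keywords:** Value at Risk, empirical process, Bahadur representation, strong mixing, Hausdorff dimension, porous sets

## 1. Introduction

The Value at Risk describes the risk of a portfolio by a quantile of its loss. In practice it is estimated from past losses, which are seldom independent. Let $X_i$ be the loss over period $i$. Throughout the paper, the $X_i$ have a common continuous distribution function $F$.

**Definition 1** (*VaR and empirical VaR*) Let $F_n(x)=n^{-1}\sum_{i=1}^n\mathbb I_{(X_i\le x)}$. The VaR at level $q\in(0,1)$ and its empirical estimator are

$$\xi=\xi(q)=\inf\{x:F(x)\ge q\},\qquad \xi_n=\xi_n(q)=\inf\{x:F_n(x)\ge q\}.$$

The variables $U_i=F(X_i)$ are uniform on $(0,1)$, and $X_i=\xi(U_i)$ almost surely. Let $H_n$ and $Q_n$ be the empirical distribution and quantile functions of $U_1,\dots,U_n$. Almost surely, $H_n(u)=F_n(\xi(u))$ and $\xi_n(q)=\xi(Q_n(q))$. We index the empirical process by the level:

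$$Z_n(u)=\sqrt n\,(H_n(u)-u),\qquad 0\le u\le1.$$

The main theorem of Kabui and Ben Hariz (2013, Theorem 2) concerns stationary sequences with a continuous density $f$ such that $f(\xi)>0$. It starts from the hypothesis

$$\sigma_\infty^2(q)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\mathbb I_{(X_0\le\xi)},\mathbb I_{(X_k\le\xi)}\big)\ \text{converges, and}\quad Z_n(q)\to^d\mathcal N(0,\sigma_\infty^2(q)),\tag{1.1}$$

and concludes that

$$\sqrt n\,(\xi_n-\xi)\to^d\mathcal N\left(0,\frac{\sigma_\infty^2(q)}{f^2(\xi)}\right).\tag{1.2}$$

The passage from (1.1) to (1.2) relies on a further hypothesis, called $H(p,X)$. This is a Rosenthal-type inequality of order $p>2$ for the increments of $Z_n$, valid for every $n$. Our objective is to remove it and to determine what is lost.

For a stationary sequence, dependence will be measured by the strong mixing coefficients

$$\alpha_k=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\}.$$

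Sets of levels will be measured by the Hausdorff measures $\mathcal H^d$ and by the following notion of Dolženko (1967).

**Definition 2** (*Porosity*) A set $E\subset\mathbb R$ is porous at $q$ if, for some $c>0$ and for arbitrarily small $\rho>0$, the interval $(q-\rho,q+\rho)$ contains an open interval of length at least $c\rho$ which is disjoint from $E$. The set is porous if it is porous at each of its points. A countable union of porous sets is called $\sigma$-porous.

A $\sigma$-porous set is of the first category and, by the density theorem, has Lebesgue measure zero.

Section 2 controls the local oscillation of $Z_n$ under slow mixing. Section 3 contains the main results. Assuming $F'(\xi)>0$, we show there that (1.1) implies (1.2):

1. at every level satisfying an asymptotic continuity condition, if $\alpha_k=O((\ln k)^{-\kappa})$ with $\kappa>1$;
2. outside a set of levels of zero $\mathcal H^{(1-\theta)/(1+\theta)}$-measure, if $\alpha_k=O(k^{-\theta})$ with $0<\theta<1$;
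3. outside a $\sigma$-porous set of levels, with no condition on the dependence.

Section 4 gives applications and a comparison with earlier work. Section 5 constructs sequences showing that the dimension in 2 and the class of sets in 3 are optimal.

## 2. Oscillation of the Empirical Process

We use the following assumptions.

$H(X)$: $(X_i)_{i\in\mathbb Z}$ is strictly stationary.

$H(F,q)$: $F$ is differentiable at $\xi=\xi(q)$, with derivative $f(\xi)>0$.

$H(\alpha)$: there are $C_0<\infty$ and $\kappa>1$ such that $\alpha_k\le C_0(\ln k)^{-\kappa}$ for $k\ge2$.

$H(c,q)$: for every $\varepsilon>0$,
$$\lim_{u\to q}\ \limsup_{n\to\infty}\ \mathbb P\big(|Z_n(u)-Z_n(q)|>\varepsilon\big)=0.$$

In $H(c,q)$ the sample size tends to infinity first, with $u$ fixed, and no uniformity in $u$ is required. The study of the VaR needs a statement in which $u$ and $n$ move together:

$$Z_n(q+t/\sqrt n)-Z_n(q)\to0\quad\text{in probability, for every }t\in\mathbb R.\tag{2.1}$$

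Let $\mathcal U$ be the set of $u\in(0,1)$ such that $(Z_n(u)^2)_{n\ge1}$ is uniformly integrable.

**Theorem 1** *Assume $H(X)$.*

*(a) Under $H(\alpha)$ and $H(c,q)$, we have $Z_n(u_n)-Z_n(q)\to0$ in probability for every deterministic sequence $u_n\to q$. In particular, (2.1) holds.*

*(b) Let $\alpha_k=O(k^{-\theta})$ with $0<\theta<1$, and put $d=(1-\theta)/(1+\theta)$. There is a set $\mathcal E$ with $\mathcal H^d(\mathcal E)=0$ such that (2.1) holds for every $q\in\mathcal U\setminus\mathcal E$.*

*(c) Let $\alpha_k=O(1/k)$. Then (2.1) holds at every $q\in\mathcal U$ which is an accumulation point of $\mathcal U$ from both sides.*

**Remark 1** Every level satisfying (1.1) belongs to $\mathcal U$. Indeed, the convergence of the series gives $\mathbb EZ_n(q)^2\to\sigma_\infty^2(q)$, which is the second moment of the limit law.

The proof uses three lemmas. The first two show that, under $H(\alpha)$, a fluctuation of order $\sqrt n$ cannot disappear at all larger sample sizes. Comparing sums along a geometric sequence of sizes is a classical device for variances of $\rho$-mixing sequences (Ibragimov, 1975; Bradley, 1981). Strong mixing does not control variances in the same way, so we use truncated second moments with a slowly increasing threshold. We write $x\wedge y=\min(x,y)$, and $C$ denotes a constant whose value may change.

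**Lemma 1** *Let $\zeta_1,\dots,\zeta_L$ be independent symmetric random variables with sum $S$, and let $v=\sum_i\mathbb E(\zeta_i^2\wedge1)$. For $\rho\ge12$,*
$$\mathbb E(S^2\wedge\rho^2)\ge (v\wedge1)-100\rho\, e^{-\rho/48}.$$

*Proof of Lemma 1.* Conditionally on the $|\zeta_i|$, the variable $S$ is a Rademacher sum with variance $V=\sum_i\zeta_i^2$. Let $\mathbb P'$ and $\mathbb E'$ refer to this conditional law.

Since $\mathbb E'S^4\le3V^2$, the Paley–Zygmund inequality gives $\mathbb P'(S^2\ge V/2)\ge1/12$. Hence $\mathbb E'(S^2\wedge\rho^2)\ge\rho$ when $V\ge24\rho$. When $0<V<24\rho$, Hoeffding's inequality gives
$$\mathbb E'(S^2-\rho^2)_+\le\int_{\rho^2}^\infty2e^{-s/(2V)}\,ds\le96\rho\,e^{-\rho/48}.$$
So in all cases $\mathbb E'(S^2\wedge\rho^2)\ge (V\wedge\rho)-96\rho e^{-\rho/48}$.

Choose $b\in(0,1]$ such that $V'=\sum_i(\zeta_i^2\wedge b)$ has mean $v\wedge1$. Since $e^x\le1+(e-1)x$ on $[0,1]$, we have $\mathbb Ee^{V'}\le e^{e-1}$. Therefore
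$$\mathbb E(V\wedge\rho)\ge\mathbb EV'-\mathbb E(V'-\rho)_+\ge (v\wedge1)-e^{e-1-\rho},$$
and the lemma follows. ∎

**Lemma 2** *Let $(Y_i)$ be a stationary sequence with $|Y_i|\le1$ whose mixing coefficients satisfy $H(\alpha)$. Let $S_n=Y_1+\dots+Y_n$, let $S_n'$ be an independent copy of $S_n$, and put*
$$T_n=(S_n-S_n')/\sqrt n,\qquad D_n=\mathbb E(T_n^2\wedge1).$$
*There is a sequence $\epsilon_n\to0$, depending only on $C_0$ and $\kappa$, such that*
$$D_n\le\epsilon_n+16\limsup_{N\to\infty}D_N\qquad\text{for all }n\ge1.$$

*Proof of Lemma 2.* All constants below depend only on $C_0$ and $\kappa$. It is enough to treat large $n$, since $D_n\le1$.

*Comparison with independent blocks.* Let $\varphi_n(s)=\mathbb Ee^{isS_n}$ and $\ell=\lceil n^{1/4}\rceil$. We use the inequality of Volkonskii and Rozanov (1959): for $L$ variables of modulus at most one, measurable with respect to successive blocks at distance at least $\ell$, the expectation of the product differs from the product of the expectations by at most $16L\alpha_\ell$.

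Split $S_{Ln}$ into $L$ blocks of length $n$ and delete the last $\ell$ terms of each. This gives
$$|\varphi_{Ln}(s)-\varphi_n(s)^L|\le L(16\alpha_\ell+2|s|\ell).$$
Let $T_{n,L}^*$ be the sum of $L$ independent copies of $T_n/\sqrt L$. Taking squared moduli at $s=\lambda/\sqrt{Ln}$, we obtain
$$\big|\mathbb Ee^{i\lambda T_{Ln}}-\mathbb Ee^{i\lambda T^*_{n,L}}\big|\le CL(1+|\lambda|)(\ln n)^{-\kappa}.\tag{2.2}$$

Take a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $w(x)=\chi(x)x^2+1-\chi(x)$. Then $x^2\wedge1\le w(x)\le x^2\wedge4$, and $w-1$ is smooth with compact support. By Fourier inversion and (2.2), for $\rho\ge1$,
$$\big|\mathbb Ew(T_{Ln}/\rho)-\mathbb Ew(T^*_{n,L}/\rho)\big|\le CL(\ln n)^{-\kappa}.$$
Consequently,
$$\mathbb E\big(T_{Ln}^2\wedge4\rho^2\big)\ge\mathbb E\big((T^*_{n,L})^2\wedge\rho^2\big)-CL\rho^2(\ln n)^{-\kappa}.\tag{2.3}$$

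*Iteration.* Put $\gamma=(\kappa-1)/8$, and define
$$n_0=n,\qquad R_k=\lceil(\ln n_k)^\gamma\rceil,\qquad n_{k+1}=R_k^2n_k,\qquad z_k=1\wedge\mathbb E(T_{n_k}^2\wedge R_k^2).$$
If $n$ is large, then $24\le R_k\le R_{k+1}\le2R_k$ and $n_k\ge2^kn$ for all $k$.

Apply Lemma 1 to $L=R_k^2$ independent copies $\zeta_i$ of $T_{n_k}/R_k$, with $\rho=R_{k+1}/2$. Here $v\wedge1=z_k$. Together with (2.3), this yields
$$z_{k+1}\ge z_k-50R_{k+1}e^{-R_{k+1}/96}-CR_k^4(\ln n_k)^{-\kappa}\ge z_k-C(\ln n_k)^{4\gamma-\kappa}.$$
Since $z_0\ge D_n$, we get, for all $k$,
$$z_k\ge D_n-\epsilon_n,\qquad \epsilon_n:=C\sum_{j\ge0}(\ln n+j\ln2)^{4\gamma-\kappa}.\tag{2.4}$$
As $\kappa-4\gamma>1$, we have $\epsilon_n\to0$.

*Return to the threshold one.* We have $\int_0^1(1-\cos\lambda x)\,d\lambda\ge(x^2\wedge1)/7$. So, with $L$ and $\zeta_1$ as above, some $\lambda\in[0,1]$ satisfies $L\,\mathbb E(1-\cos\lambda\zeta_1)\ge z_k/7$. The characteristic function of $\zeta_1$ is nonnegative, hence
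$$\mathbb E\cos(\lambda T^*_{n_k,L})\le e^{-z_k/7}\le1-z_k/8.$$
Using (2.2) and $1-\cos\lambda x\le2(x^2\wedge1)$, we find
$$z_k\le16D_{n_{k+1}}+C(\ln n_k)^{2\gamma-\kappa}.$$
We let $k\to\infty$ and use (2.4). ∎

For parts (b) and (c) of Theorem 1, define, for $\varepsilon,M>0$,
$$E(\varepsilon,M)=\Big\{u\in[0,1]:\ \sup_{n\ge1}\mathbb E\big(|Z_n(u)|-M\big)_+^2\le\varepsilon\Big\}.$$
This set contains $0$ and $1$. It is closed, because each map $u\mapsto Z_n(u)$ is continuous in $L^2$. Every $u\in\mathcal U$ belongs to $E(\varepsilon,M)$ for all large $M$.

**Lemma 3** *Assume $H(X)$. Let $a\le x<y\le b$, with $a,b\in E(\varepsilon,M)$ and $y-x=t/\sqrt n$. Put $\Delta=Z_n(y)-Z_n(x)$. For every integer $1\le m\le n/2$,*
$$\mathbb Ee^{-\Delta}\le\exp\Big(\frac{2tm}{n}+2t\eta+4\varepsilon\Big)+e^t\,\frac{n\alpha_m}{m},\qquad\text{where }\ \eta=\frac{m(b-a)}{\sqrt n}+2M\sqrt{\frac mn}.$$

*Proof of Lemma 3.* Let $Y_l=n^{-1/2}\#\{i:(l-1)m<i\le lm,\ x<U_i\le y\}$. Then $\mathbb EY_1=tm/n$. Counting the points in the larger interval $(a,b]$ gives
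$$Y_1\le\eta+\sqrt{m/n}\;R,\qquad R=(|Z_m(a)|-M)_++(|Z_m(b)|-M)_+,$$
and $\mathbb ER^2\le4\varepsilon$. Since $Y_1^2\le2\eta Y_1+(Y_1-\eta)_+^2$, we obtain $\mathbb EY_1^2\le(m/n)(2t\eta+4\varepsilon)$. Therefore
$$\mathbb Ee^{-2Y_1}\le1-2\mathbb EY_1+2\mathbb EY_1^2\le\exp\Big(\frac{2m}n(-t+2t\eta+4\varepsilon)\Big).$$

Let $k=\lfloor n/(2m)\rfloor$, so that $\Delta+t\ge Y_1+\dots+Y_{2k}$. Separate the odd and even blocks by the Cauchy–Schwarz inequality and use stationarity. Two $[0,1]$-valued variables depending on a past and a future at distance $m$ have covariance at most $\alpha_m$. Hence
$$e^{-t}\,\mathbb Ee^{-\Delta}\le\mathbb E\prod_{l=1}^ke^{-2Y_{2l}}\le\big(\mathbb Ee^{-2Y_1}\big)^k+k\alpha_m.$$
We conclude with $1-2m/n\le2km/n\le1$. ∎

*Proof of Theorem 1.* (a) Apply Lemma 2 to $Y_i=\mathbb I_{(U_i\le u)}-\mathbb I_{(U_i\le q)}-(u-q)$, for which $S_n/\sqrt n=Z_n(u)-Z_n(q)$. By $H(c,q)$, the quantity $\limsup_ND_N$ tends to $0$ as $u\to q$.

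Fix $\varepsilon\in(0,1/3)$. There are thus $\delta>0$ and $n_*$ such that, for every $u$ with $|u-q|<\delta$,
$$\mathbb P(|T_n|>\varepsilon)\le\varepsilon\ \text{ for all }n\ge n_*,\qquad\limsup_{N\to\infty}\mathbb P(|S_N|>\sqrt N)<1/2.\tag{2.5}$$
Fix such a $u$. By Fubini's theorem there are numbers $c_n$, $n\ge n_*$, with
$$\mathbb P(|S_n-c_n|>\varepsilon\sqrt n)\le\varepsilon.$$
It remains to bound $c_n$. The variable $S_{2n}$ is the sum of two variables distributed as $S_n$, and $3\varepsilon<1$. Hence
$$|c_{2n}-2c_n|\le(2+\sqrt2)\varepsilon\sqrt n\le4\varepsilon\sqrt n.$$
The second part of (2.5) gives $|c_N|\le2\sqrt N$ for large $N$, so $c_N/N\to0$. Therefore
$$\frac{|c_n|}n\le\sum_{k\ge0}\Big|\frac{c_{2^{k+1}n}}{2^{k+1}n}-\frac{c_{2^kn}}{2^kn}\Big|\le\sum_{k\ge0}\frac{2\varepsilon}{\sqrt{2^kn}}\le\frac{7\varepsilon}{\sqrt n}.$$
We have shown that $\mathbb P(|Z_n(u)-Z_n(q)|>8\varepsilon)\le\varepsilon$ whenever $|u-q|<\delta$ and $n\ge n_*$. This proves (a).

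For (b) and (c) we treat $t>0$; intervals to the left of $q$ are handled in the same way. Put $y_n=q+t/\sqrt n$ and $\Delta_n=Z_n(y_n)-Z_n(q)$. The function $e^{-x}-1+x$ is nonnegative, and bounded away from zero outside any neighbourhood of $0$. Since $\mathbb E\Delta_n=0$, it suffices to prove
$$\limsup_{n\to\infty}\mathbb Ee^{-\Delta_n}\le1.\tag{2.6}$$

(b) Call the components of $[0,1]\setminus E(\varepsilon,M)$ the gaps of $E(\varepsilon,M)$. For integers $j,M,L\ge1$, let $\mathcal E_{j,M,L}$ consist of:

- the endpoints of the gaps of $E(1/j,M)$;
- the points lying within $L|J|^{1/d}$ of an endpoint of $J$, for infinitely many gaps $J$ of $E(1/j,M)$.

The first set is countable. The second has zero $\mathcal H^d$-measure by the Hausdorff–Cantelli lemma, because
$$\sum_J2\big(2L|J|^{1/d}\big)^d\le2(2L)^d<\infty.$$
Let $\mathcal E$ be the union of all the sets $\mathcal E_{j,M,L}$.

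Take $q\in\mathcal U\setminus\mathcal E$ and $j\ge1$. Choose an integer $M$ with $q\in E:=E(1/j,M)$, and let $b_n=\min(E\cap[y_n,1])$. If $b_n>y_n$, then $y_n$ lies in a gap $J_n$ whose left endpoint belongs to $(q,y_n)$. A given gap can occur in this way for only finitely many $n$. So, for each $L$, we have $L|J_n|^{1/d}<t/\sqrt n$ for all large $n$ with $b_n>y_n$. As $d<1$, it follows that
$$b_n-q=o(n^{-d/2}).$$

Choose $s_n\to\infty$ with $s_nn^{d/2}(b_n-q)\to0$, and put $m_n=\lceil s_nn^{1/(1+\theta)}\rceil$. Since $\frac1{1+\theta}-\frac12=\frac d2$,
$$\frac{tm_n}{n}\le\frac{m_n(b_n-q)}{\sqrt n}\to0,\qquad\frac{n\alpha_{m_n}}{m_n}\le Cs_n^{-1-\theta}\to0.$$
Lemma 3, with $a=x=q$ and $b=b_n$, gives $\limsup_n\mathbb Ee^{-\Delta_n}\le e^{4/j}$. Since $j$ is arbitrary, (2.6) holds.

(c) Take $b\in\mathcal U$ with $h=b-q>0$, and $\varepsilon>0$. Choose $M$ such that $q,b\in E(\varepsilon,M)$. Lemma 3 with $m=\lceil\sqrt{n/h}\,\rceil$ gives
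$$\limsup_n\mathbb Ee^{-\Delta_n}\le\exp(2t\sqrt h+4\varepsilon)+e^th\sup_kk\alpha_k.$$
Letting $\varepsilon\to0$ and $b\downarrow q$, we obtain (2.6). ∎

## 3. Limit Theorems for the Empirical VaR

We first turn Theorem 1 into a result on $\xi_n$.

**Theorem 2** *Assume $H(X)$ and $H(F,q)$, together with one of the following conditions:*

*(a) $H(\alpha)$ and $H(c,q)$ hold, and $(Z_n(q))_n$ is tight;*

*(b) $\alpha_k=O(k^{-\theta})$ with $0<\theta<1$, and $q\in\mathcal U\setminus\mathcal E$, where $\mathcal E$ is the $\mathcal H^{(1-\theta)/(1+\theta)}$-null set of Theorem 1;*

*(c) $\alpha_k=O(1/k)$, and $q\in\mathcal U$ is an accumulation point of $\mathcal U$ from both sides.*

*Then*
$$\xi_n-\xi=\frac{q-F_n(\xi)}{f(\xi)}+o_p(n^{-1/2}).\tag{3.1}$$
*In particular, $|\xi_n-\xi|=O_p(n^{-1/2})$. If in addition (1.1) holds, then (1.2) holds.*

By Remark 1, tightness and membership in $\mathcal U$ are automatic at a level satisfying (1.1).

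The next theorem needs neither mixing nor stationarity. It allows any normalization and any limit law, so it also applies to long-range dependent losses.

**Theorem 3** *Let $(X_i)_{i\ge1}$ be any sequence with common continuous distribution function $F$, and let $0<r_n\to\infty$. There is a $\sigma$-porous set $\mathcal P\subset(0,1)$ with the following property. If $q\notin\mathcal P$ and $H(F,q)$ holds, then for every real random variable $W$,*
$$r_n\big(q-F_n(\xi)\big)\to^dW\quad\Longleftrightarrow\quad r_n(\xi_n-\xi)\to^d\frac W{f(\xi)}.$$
*In particular, for a stationary sequence, the levels satisfying $H(F,q)$ and (1.1) but not (1.2) form a $\sigma$-porous set.*

For the proofs, put
$$A_n(u)=r_n(u-H_n(u)),\qquad B_n(q)=r_n(Q_n(q)-q).$$
Since $Q_n(q)\le u$ if and only if $H_n(u)\ge q$, we have, for $u,q\in(0,1)$,
$$\{B_n(q)\le t\}=\{A_n(u)\le t\}\qquad\text{when }t=r_n(u-q).\tag{3.2}$$

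We need two lemmas. The first is standard, and its part (ii) is the argument of Ghosh (1971).

**Lemma 4** *(i) Under $H(F,q)$, if one of the sequences $B_n(q)$ and $r_nf(\xi)(\xi_n-\xi)$ is tight, then their difference tends to $0$ in probability.*

*(ii) Let $r_n=\sqrt n$. If $(Z_n(q))_n$ is tight and (2.1) holds, then $B_n(q)-A_n(q)\to0$ in probability.*

*Proof of Lemma 4.* (i) Under $H(F,q)$, the function $\xi(\cdot)$ is differentiable at $q$ with derivative $1/f(\xi)$. Apply the delta method to $\xi_n=\xi(Q_n(q))$ or to $Q_n(q)=F(\xi_n)$.

(ii) Fix $\delta,T>0$ and write $A=A_n(q)$. By (2.1), with probability tending to one, $|A_n(q+t/\sqrt n)-A|<\delta$ for all $t\in\delta\mathbb Z$ with $|t|\le T+2\delta$. On this event, suppose that $|A|\le T$. Choose points of $\delta\mathbb Z$ such that
$$t_-\in[A-2\delta,A-\delta],\qquad t_+\in[A+\delta,A+2\delta].$$
By (3.2), $t_-<B_n(q)\le t_+$, so $|B_n(q)-A|\le2\delta$. Tightness allows us to let $T\to\infty$. ∎

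**Lemma 5** *For $E\subset\mathbb R$, let $E^\circ$ be the set of points of $E$ at which $E$ is porous. Then $E^\circ$ is porous. If $q\in E\setminus E^\circ$ and $t\in\mathbb R$, there are $u_n\in E$ with $r_n(u_n-q)\to t$.*

*Proof of Lemma 5.* The first claim holds because $E^\circ\subset E$. If the second fails, then $\operatorname{dist}(q+t/r_n,E)\ge c/r_n$ along a subsequence, for some $c>0$. The open intervals of centre $q+t/r_n$ and radius $c/r_n$ then show that $E$ is porous at $q$. ∎

*Proof of Theorem 2.* In each case $(Z_n(q))_n$ is tight, and Theorem 1 gives (2.1). Lemma 4 gives (3.1). The last assertion follows from Slutsky's theorem. ∎

*Proof of Theorem 3.* Let $d_L$ be the Lévy distance, and let $(G_i)$ be a $d_L$-dense sequence of distribution functions. For integers $i,j,M\ge1$, set
$$E_A(i,j,M)=\{u\in(0,1):\ d_L(\text{law of }A_n(u),G_i)<1/j\ \text{ for all }n\ge M\}.$$
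Define $E_B(i,j,M)$ in the same way with $B_n(u)$. Let $\mathcal P$ be the union of all the sets $E_A(i,j,M)^\circ$ and $E_B(i,j,M)^\circ$. It is $\sigma$-porous by Lemma 5.

Let $q\notin\mathcal P$, and suppose that $A_n(q)\to^dW$, where $W$ has distribution function $G$. Fix $j$ and put $\delta=1/j$. Choose $i$ with $d_L(G,G_i)<\delta/2$, and then $M$ with $q\in E:=E_A(i,j,M)$. For $u\in E$ and $n\ge M$, the law of $A_n(u)$ is within $2\delta$ of $G$.

Given $t$, Lemma 5 provides $u_n\in E$ with $t_n:=r_n(u_n-q)\to t$. By (3.2), for $n\ge M$,
$$G(t_n-2\delta)-2\delta\le\mathbb P(B_n(q)\le t_n)\le G(t_n+2\delta)+2\delta.$$
Fix $s\in\mathbb R$ and use this with $t=s-\delta$ and with $t=s+\delta$. By monotonicity, for large $n$,
$$G(s-4\delta)-2\delta\le\mathbb P(B_n(q)\le s)\le G(s+4\delta)+2\delta.$$
Since $j$ is arbitrary, $B_n(q)\to^dW$.

Conversely, suppose that $B_n(q)\to^dW$. Choose $E_B(i,j,M)\ni q$ as above, and points $u_n$ in this set with $t_n:=r_n(q-u_n)\to t$. Now (3.2) reads $\{A_n(q)\le t_n\}=\{B_n(u_n)\le t_n\}$, and the same inequalities give $A_n(q)\to^dW$. Lemma 4(i) completes the proof. ∎

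## 4. Applications

We apply Theorem 2 to strongly mixing sequences, and Theorem 3 to two classes which need not be strongly mixing. We then compare with earlier results.

### 4.1 $\alpha$-mixing Processes

Under $H(\alpha)$, the tightness of the empirical process need not be checked.

**Corollary 1** *Assume $H(X)$ and $H(\alpha)$. Suppose that the finite-dimensional distributions of $Z_n$ converge to those of a process $Z$ which is continuous in probability on $(0,1)$. Then, for all levels $q_1,\dots,q_k$ satisfying $H(F,q_j)$,*
$$\Big(\sqrt n\,\big(\xi_n(q_j)-\xi(q_j)\big)\Big)_{j\le k}\to^d\Big(-\frac{Z(q_j)}{f(\xi(q_j))}\Big)_{j\le k}.$$

*Proof of Corollary 1.* We have
$$\limsup_n\mathbb P(|Z_n(u)-Z_n(q)|>\varepsilon)\le\mathbb P(|Z(u)-Z(q)|\ge\varepsilon).$$
So $H(c,q)$ holds for every $q$, and (3.1) applies at each $q_j$. ∎

### 4.2 Causal Functions of Independent Variables

Let $X_k=g(e_k,e_{k-1},\dots)$, where the $e_i$ are independent and identically distributed. Let $X_k^*$ be obtained by replacing $(e_i)_{i\le0}$ with an independent copy, and put $\tau_k=\mathbb E(|X_k-X_k^*|\wedge1)$.

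**Corollary 2** *If $F$ is absolutely continuous and $\sum_k\tau_k<\infty$, then (1.2) holds for almost every $q$. The limit may be degenerate.*

*Proof of Corollary 2.* Let $\mathcal F_0=\sigma(e_i,i\le0)$ and $\gamma_k(x)=\mathbb E|\mathbb P(X_k\le x\mid\mathcal F_0)-F(x)|$. Since $X_k^*$ is independent of $\mathcal F_0$,
$$\int\frac{\gamma_k(x)}{1+x^2}\,dx\le\mathbb E|\arctan X_k-\arctan X_k^*|\le\pi\tau_k.$$
Hence $\sum_k\gamma_k(x)<\infty$ for Lebesgue-almost every $x$. The map $\xi(\cdot)$ sends Lebesgue measure on $(0,1)$ to the absolutely continuous law of $X_0$. So, for almost every $q$, we have both $\sum_k\gamma_k(\xi(q))<\infty$ and $H(F,q)$.

By Dedecker and Rio (2000, Theorem 1), a bounded, centred, adapted, stationary ergodic sequence $(Y_k)$ with $\sum_k\mathbb E|\mathbb E(Y_k\mid\mathcal F_0)|<\infty$ satisfies the CLT, with the sum of its covariances as variance. Thus (1.1) holds for almost every $q$, and Theorem 3 applies. ∎

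For comparison, at a fixed level and with a bounded density, the usual coupling bound is $\gamma_k(x)\le C\tau_k^{1/2}$. It leads to the stronger condition $\sum_k\tau_k^{1/2}<\infty$.

### 4.3 Reversible Markov Chains

**Corollary 3** *Let $X_i=g(Y_i)$, where $(Y_i)$ is a stationary, ergodic and reversible Markov chain, and let $F$ be continuous. For every $q$ outside a $\sigma$-porous set, if $H(F,q)$ holds and $\sigma^2(q)=\lim_n\operatorname{Var}Z_n(q)$ is finite, then*
$$\sqrt n\,(\xi_n-\xi)\to^d\mathcal N\big(0,\sigma^2(q)/f^2(\xi)\big).$$

*Proof of Corollary 3.* By Kipnis and Varadhan (1986), a centred square-integrable function of such a chain satisfies the CLT whenever its limiting variance is finite. We apply this to the centred indicators and use Theorem 3. ∎

### 4.4 Comparison with Earlier Results

- Kabui and Ben Hariz (2013) apply $H(p,X)$ to the increments of $Z_n$. With their restrictions on the exponents, Markov's inequality then gives both $H(c,q)$ and (2.1) at every level. Under $H(\alpha)$, Theorem 2(a) therefore contains their Theorem 2. Without mixing, Theorem 3 shows that their CLT needs $H(p,X)$ only on a $\sigma$-porous set of levels. For strongly mixing sequences they require $\alpha_k=O(k^{-\theta})$ with $\theta>1+\sqrt2$.

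- To our knowledge, the weakest published condition on $\alpha_k$ for (3.1) is $\sum_k\alpha_k<\infty$ (Sharipov & Wendler, 2013; see also Sun & Lahiri, 2006). It implies tightness, $H(\alpha)$ and $H(c,q)$, since
$$\operatorname{Var}(Z_n(u)-Z_n(q))\le|u-q|+2\sum_{k\ge1}\big(\alpha_k\wedge|u-q|\big).$$
So, for continuous $F$ satisfying $H(F,q)$, that result is a special case of Theorem 2(a). As Sharipov and Wendler point out, the CLT for bounded variables can fail when $\alpha_k=O(1/k)$. This is why (1.1) remains a hypothesis here.

- Wu (2005) and Wendler (2011) give almost sure rates for the remainder in (3.1), and Lahiri and Sun (2009) study the rate in (1.2). They make stronger quantitative assumptions on the dependence, and we obtain no such rates. Doss et al. (2014) prove the quantile CLT for Markov chains which are polynomially ergodic of order greater than one. For reversible chains, Corollary 3 needs no ergodicity rate, at the price of exceptional levels.

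- The functional delta method starts from weak convergence of the whole empirical process (van der Vaart, 1998, Chapter 21). Beare and Kaji (2026) develop it in $L^1$, which by itself gives no limit law at an individual level. Theorem 3 uses only one-dimensional laws.

- The idea that pointwise convergence implies local regularity at almost every parameter comes from the theory of superefficiency (Bahadur, 1964; van der Vaart, 1998, Section 8.6). The proof of Theorem 3 combines it with the monotonicity in (3.2).

## 5. Optimality Studies

We construct two families of sequences with uniform marginal law. Thus $X_i=U_i$, $\xi(q)=q$, $\xi_n=Q_n(q)$, and $H(F,q)$ holds at every level. In both cases, $(V_i)$ is a sequence of independent uniform variables, independent of the other ingredients. We write $\Phi$ for the standard normal distribution function.

### 5.1 Case 1: Polynomially Mixing Sequences

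Rare long episodes are a familiar source of counterexamples under strong mixing (see Bradley, 2007). Here they act inside the gaps of a Cantor set.

**Theorem 4** *Let $0<\theta<1$ and $d=(1-\theta)/(1+\theta)$. There are a stationary sequence with uniform marginal law and a compact set $K\subset(0,1)$ of Hausdorff dimension $d$ such that:*

*(i) $\alpha_k\le4k^{-\theta}$ for all $k\ge1$;*

*(ii) (1.1) holds at every level, with $\sigma_\infty^2>0$;*

*(iii) for every $q\in K$, the sequence $\sqrt n\,(\xi_n-\xi)$ is not tight.*

*Proof of Theorem 4.*

*The set $K$.* Start from $[1/4,3/4]$, of length $\ell_0=1/2$. At step $j$, divide each retained interval into $k_j\ge2$ cells of length $c_j=\ell_{j-1}/k_j$. In each cell, retain the closed leftmost interval of length
$$\ell_j=(c_j/j^2)^{1/d}.$$
The interior of the rest of the cell is a gap of generation $j$, of length $h_j=c_j-\ell_j$. Put $\delta_j=j\ell_j/h_j$ and $\delta_0=1$. Since $1/d>1$, we can choose the $k_j$ successively so large that
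$$\ell_j\le c_j/2,\qquad\delta_j\le\delta_{j-1}/2,\qquad\ln(j^2/\ell_{j-1})=o(\ln k_j).$$

Let $K$ be the set of points retained at every step. By Falconer (2003, Example 4.6), a Cantor set in which each interval has $k_j$ subintervals at step $j$, separated by gaps of decreasing lengths $h_j$, has dimension at least
$$\liminf_j\frac{\ln(k_1\cdots k_{j-1})}{-\ln(k_jh_j)}.$$
Here $k_jh_j\ge\ell_{j-1}/2$ and $\ln(1/\ell_j)\sim d^{-1}\ln k_j$. Hence $\dim K\ge d$.

*The sequence.* Let $m_j=\lceil\delta_j^{-1/\theta}\rceil$, and define $p_j$ by $1-(1-p_j)^{m_j}=\delta_j$. Independently for all $j$ and all times in $\mathbb Z$, place a mark of type $j$ with probability $p_j$. Say that generation $j$ is active at time $i$ if there is a mark of type $j$ in $(i-m_j,i]$. This event has probability $\delta_j$.

If $V_i$ lies in no gap, put $U_i=V_i$. If $V_i$ lies in a gap $(a,a+h_j)$ of generation $j$, put
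$$U_i=\begin{cases}a+\delta_j(V_i-a)&\text{if generation }j\text{ is active at time }i,\\ a+\delta_jh_j+(1-\delta_j)(V_i-a)&\text{otherwise.}\end{cases}$$
The sequence $(U_i)$ is stationary, and its marginal law is uniform.

(i) Erase all marks at times $\le0$. The resulting variables $(U_i^*)_{i\ge k}$ are independent of $(U_i)_{i\le0}$. They coincide with $(U_i)_{i\ge k}$ unless some generation $j$ with $m_j>k$ is active at time $0$. Since $m_j>k$ implies $\delta_j<k^{-\theta}$,
$$\alpha_k\le2\sum_{j:\,m_j>k}\delta_j\le4k^{-\theta}.$$

(ii) If $u$ lies in no gap, then $\mathbb I_{(U_i\le u)}=\mathbb I_{(V_i\le u)}$, and these indicators are independent. If $u$ lies in a gap of generation $j$, they are $m_j$-dependent, and (1.1) follows from the CLT of Hoeffding and Robbins (1948). In this case, given the marks, the indicators are independent with means in $[1/4,3/4]$, so $\sigma_\infty^2(u)\ge3/16$.

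(iii) We have $m_jp_j\le-\ln(1-\delta_j)\le2\delta_j$ and $\delta_j\le2\ell_j^{1-d}/j$. Since $(1-d)(1+1/\theta)=2$,
$$p_j\le2\delta_j^{1+1/\theta}\le2(2/j)^{1+1/\theta}\ell_j^2.$$
Let $n_j=\lfloor\ell_j^{-2}\rfloor$, and let $\Omega_j$ be the event that generation $j$ is inactive at all times $1,\dots,n_j$. Then $\mathbb P(\Omega_j^c)\le(n_j+m_j)p_j\to0$.

Let $q\in K$. It lies in a retained interval $[a_j-\ell_j,a_j]$, which is followed by the gap $(a_j,a_j+h_j)$. On $\Omega_j$, none of $U_1,\dots,U_{n_j}$ falls in $(a_j,a_j+j\ell_j]$. If moreover $H_{n_j}(a_j)<q$, then $Q_{n_j}(q)>q+j\ell_j$.

The point $a_j$ lies in no gap, so $n_jH_{n_j}(a_j)$ is binomial with parameters $n_j$ and $a_j$. Also $0\le\sqrt{n_j}(a_j-q)\le1$ and $\sqrt{n_j}\,\ell_j\to1$. Therefore
$$\liminf_{j\to\infty}\mathbb P\big(\sqrt{n_j}\,(Q_{n_j}(q)-q)>j/2\big)\ge\Phi\big(-1/\sqrt{q(1-q)}\big)>0.$$
This proves (iii). Finally, Theorem 2(b) gives $K\subset\mathcal E$, so $\dim K=d$. ∎

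This sequence satisfies $H(\alpha)$. Hence $H(c,q)$ cannot be omitted from Theorem 2(a).

### 5.2 Case 2: Stationary Ergodic Sequences

**Theorem 5** *Let $P\subset(0,1)$ be $\sigma$-porous. There is a stationary ergodic sequence with uniform marginal law such that:*

*(i) (1.1) holds at every level, with $\sigma_\infty^2>0$, and the finite-dimensional distributions of $Z_n$ converge to those of a centred Gaussian process with continuous covariance;*

*(ii) (1.2) fails at every $q\in P$.*

*Proof of Theorem 5.*

*The sequence.* We may write $P=\bigcup_{k\ge1}P_k$ with each $P_k$ porous and nonempty, the case $P=\emptyset$ being trivial. Let $\mathcal J_k$ be the family of maximal open dyadic intervals $J\subset(0,1)$ with $\operatorname{dist}(J,P_k)\ge|J|$. Its members are disjoint. Put $m_J=|J|^{-2}$ and $\psi_J(u)=\operatorname{dist}(u,\mathbb R\setminus J)$, so that $\psi_J\le1/(2\sqrt{m_J})$.

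Independently for each pair $(k,J)$ with $J\in\mathcal J_k$, take independent standard normal variables $(e_i)$. With $m=m_J$, define
$$s_i=\operatorname{sign}(e_i+\dots+e_{i-m+1}),\qquad W_i^{k,J}=(s_i-s_{i-2m})/2.$$
The process $W^{k,J}$ is stationary, symmetric, $3m$-dependent and bounded by $1$. Moreover,
$$\Big|\sum_{i=1}^nW_i^{k,J}\Big|\le n\wedge2m,\qquad\mathbb E\Big(\sum_{i=1}^mW_i^{k,J}\Big)^2\ge\frac{m^2}5.\tag{5.1}$$
The first bound follows by telescoping. For the second, the sums $\sum_{i=1}^ms_i$ and $\sum_{i=1}^ms_{i-2m}$ are independent, and for $0\le l\le m$,
$$\operatorname{Cov}(s_0,s_l)=\frac2\pi\arcsin(1-l/m)\ge\frac2\pi(1-l/m).$$
This gives the lower bound $2m^2/(3\pi)$.

Let $w_k=2^{-k-1}$, and put
$$G_i(u)=u+\sum_{k\ge1}w_k\sum_{J\in\mathcal J_k}\psi_J(u)W_i^{k,J},\qquad U_i=G_i^{-1}(V_i).$$
The double sum is $\frac12$-Lipschitz in $u$, vanishes at $0$ and $1$, and has mean zero. So $G_i$ is an increasing homeomorphism of $[0,1]$, and $U_i$ is uniform. The sequence $(G_i,U_i)$ is a shift-invariant function of an i.i.d. sequence, hence stationary and ergodic.

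(i) Write $Z_n=M_n+\Lambda_n$, where
$$M_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\big(\mathbb I_{(V_i\le G_i(u))}-G_i(u)\big),\qquad\Lambda_n(u)=\frac1{\sqrt n}\sum_{i=1}^n(G_i(u)-u).$$
For each $k$, at most one $J\in\mathcal J_k$ contains $u$. By (5.1), its contribution to $\Lambda_n(u)$ has absolute value at most $w_k(1\wedge\sqrt{m_J/n})$. Thus $|\Lambda_n|\le1/2$, and $\Lambda_n(u)\to0$ for each fixed $u$.

Given $(G_i)$, the summands of $M_n$ are independent, centred and bounded. For $u\le v$, the conditional covariance of $M_n(u)$ and $M_n(v)$ is
$$\frac1n\sum_{i=1}^nG_i(u)(1-G_i(v))\longrightarrow\Gamma(u,v):=\mathbb E\,G_0(u)(1-G_0(v)).$$
The convergence is almost sure by the ergodic theorem, and uniform in $(u,v)$ by the Lipschitz bound. The function $\Gamma$ is continuous, with $\Gamma(u,u)>0$ on $(0,1)$. Lindeberg's theorem, applied conditionally, gives the finite-dimensional convergence.

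For $l\ne0$, the covariance of $\mathbb I_{(U_0\le u)}$ and $\mathbb I_{(U_l\le u)}$ equals
$$\sum_{k,J}w_k^2\psi_J(u)^2\operatorname{Cov}(W_0^{k,J},W_l^{k,J}).$$
Since $\psi_J^2\,(6m_J+1)\le2$, these covariances are absolutely summable. Hence $\sigma_\infty^2(u)=\lim_n\mathbb EZ_n(u)^2=\Gamma(u,u)$, which proves (1.1).

(ii) Let $q\in P_k$. For some $c>0$ and arbitrarily small $\rho$, there is an interval $I\subset(q-\rho,q+\rho)$ disjoint from $P_k$, with $|I|\ge c\rho$. The middle third of $I$ contains a dyadic interval of length at least $|I|/12$, which is contained in some $J\in\mathcal J_k$. Then
$$c\rho/12\le|J|\le\operatorname{dist}(J,q)\le\rho.$$
Let $n=m_J$, let $u_n$ be the midpoint of $J$, and put $t_n=\sqrt n\,(u_n-q)$. Then $1\le|t_n|\le24/c$. The variable $\Lambda_n(u_n)$ is symmetric and bounded by $1/2$. By (5.1) and the independence of the processes $W^{k,J}$, its variance is at least $w_k^2/20$.

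Letting $\rho\to0$, we obtain a subsequence along which $t_n\to t\ne0$ and $\Lambda_n(u_n)\to^d\Lambda$, where $\Lambda$ is symmetric and not identically zero. Put $\sigma=\sigma_\infty(q)$. By (3.2) and the conditional Lindeberg theorem, along this subsequence,
$$\mathbb P\big(\sqrt n\,(Q_n(q)-q)\le t_n\big)=\mathbb P\big(-M_n(u_n)\le t_n+\Lambda_n(u_n)\big)\longrightarrow\mathbb E\,\Phi\Big(\frac{t+\Lambda}\sigma\Big).$$
On $[0,\infty)$, the function $x\mapsto\Phi((t+x)/\sigma)+\Phi((t-x)/\sigma)$ is strictly decreasing if $t>0$ and strictly increasing if $t<0$. The limit therefore differs from $\Phi(t/\sigma)$, and (1.2) fails. ∎

This sequence satisfies $H(c,q)$ at every level. Hence $H(\alpha)$ cannot be replaced by ergodicity in Theorem 2(a).

## 6. Conclusion

For a continuous marginal law with a positive derivative at the VaR, we studied when the CLT for the empirical distribution function passes to the empirical VaR without a moment inequality. Under a logarithmic mixing rate with exponent $\kappa>1$, the asymptotic condition $H(c,q)$ is sufficient at any prescribed level. Under a polynomial rate with exponent $\theta\in(0,1)$, the largest possible dimension of the set of failure is $(1-\theta)/(1+\theta)$. For general stationary sequences, failure can occur throughout a given set of levels if and only if that set is $\sigma$-porous.

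The last two results bound the size of the exceptional set, but they do not decide whether a prescribed level belongs to it. We have not determined whether the exponent $\kappa>1$ in $H(\alpha)$ can be lowered.
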